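# Sound Inference of Shape Graphs from Typed Graphs Is Equivalent to Circuit Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of constructing a shape graph (a $\mathsf{ShEx}_0$ schema) that assigns to every node of a given RDF graph exactly its declared types, under the standard greatest fixpoint semantics. Groz, Lemay, Staworko, and Wieczorek give a polynomial learnability theorem for a fixed set of types $\Gamma$. We show that its extension to types given with the input holds if and only if $\mathsf P=\mathsf{NP}$. The lower bound needs only one edge label and at most two types per node. We also determine the exponent. For every fixed nonempty alphabet $\Sigma$, the infimum of the numbers $c$ for which inference takes time $5^{c|\Gamma|^2|\Sigma|}\,\mathrm{poly}$ equals the infimum of those for which satisfiability of circuits with $N$ inputs takes time $2^{cN}\,\mathrm{poly}$. Trying all shape graphs can therefore be improved exponentially exactly when trying all inputs of a circuit can. For acyclic graphs we give an upper bound of $5^{|\Gamma||\Sigma|}\,\mathrm{poly}$, whose base is optimal unless polynomial-size CNF formulas can be solved in time $O((2-\varepsilon)^N)$ for some $\varepsilon>0$.

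## 1 Introduction

RDF data is often published without a schema, but its nodes usually carry type declarations. It is then natural to ask for type definitions that explain these declarations. Groz, Lemay, Staworko, and Wieczorek [10] formalize this task for *shape graphs*, the Shape Expression Schemas in which every triple of a source type, an edge label, and a target type receives one of five multiplicities. Their learner is required to be *sound*: the schema it returns must reproduce the typing of the input. It must also be *complete*: on rich enough inputs it must recover the goal schema.

A typing says which types a node has, but also which types it lacks. Suppose that a node of type $\mathsf{Paper}$ has a `contact` edge and a `signedBy` edge, both leading to a person who is an $\mathsf{Author}$ and an $\mathsf{Editor}$. Each edge can be explained by either type, which gives four tightest definitions of $\mathsf{Paper}$. Now add a node that is not a $\mathsf{Paper}$, with a `contact` edge to a mere author and a `signedBy` edge to a mere editor. This node excludes one of the four definitions, namely
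$$\mathsf{Paper}\to \mathtt{contact}:\mathsf{Author},\ \mathtt{signedBy}:\mathsf{Editor}.$$
The first node acts as a pair of Boolean variables and the second as a clause.

We show that in graphs with cycles this effect is as strong as it can be. The multiplicities of a schema can be used at almost full capacity as the input of an arbitrary Boolean circuit, and the gates of that circuit need no types of their own. The validator evaluates the circuit while it removes types from nodes. If the circuit accepts, a feedback edge erases all intermediate values. The resulting typing is the same for every accepted input, so we can write it down without knowing any such input.

Let $m=|\Gamma|^2|\Sigma|$, so that there are $5^m$ shape graphs. With $\Sigma$ fixed and $\Gamma$ given in the input, we prove the following (Theorem 6.2).

- A sound learner can run in polynomial time iff $\mathsf P=\mathsf{NP}$.
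- It can run in time $2^{o(m)}\,\mathrm{poly}$, with an effective $o(\cdot)$, iff $\mathsf{FPT}=\mathsf{W[P]}$.
- Its optimal exponent, relative to $5^m$, equals that of circuit satisfiability relative to $2^N$.

Completeness adds nothing to these costs. The lower bounds also apply to learners that only keep the declared typing valid and avoid extra types on one percent of the nodes.

These results delimit the main theorem of [10], Theorem 6.1, which states polynomial-time learnability. That paper fixes $\Gamma$ and $\Sigma$. Under this convention there are constantly many shape graphs, and the statement holds. However, unless $\mathsf P=\mathsf{NP}$, neither the algorithm of [10] nor any other can be both sound and polynomial when the number of types varies.

Sections 2 and 3 recall the definitions. Section 4 develops tests for fragments of type definitions, Section 5 encodes circuits in typed graphs, and Section 6 derives the complexity of inference. Section 7 treats acyclic graphs and shows that, under a cryptographic assumption, even predicting a type is hard on trees. Section 8 discusses related work and Section 9 concludes.

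## 2 Basic notions

We write $[n]=\{1,\dots,n\}$, and logarithms are binary.

**Intervals.** The *basic intervals* are $\mathtt 0=[0;0]$, $\mathtt ?=[0;1]$, $\mathtt 1=[1;1]$, $\ast=[0;\infty]$, and $+=[1;\infty]$. One basic interval is included in another iff this holds for their intersections with $\{0,1,2\}$.

**Graphs and shape graphs.** We fix a finite nonempty alphabet $\Sigma$ and a label $a_0\in\Sigma$. A *graph* has a finite set of nodes $N_G$ and edges $E_G\subseteq N_G\times\Sigma\times N_G$. A *shape graph* $S$ over a finite set of types $\Gamma$ assigns a basic interval $\mathsf{arity}_S(t,a,s)$ to each $(t,a,s)\in\Gamma\times\Sigma\times\Gamma$. We write $S\sqsubseteq S'$ if every arity of $S$ is included in the corresponding arity of $S'$.

**Typings.** A *typing* $\tau$ assigns a set of types to each node, and it is *proper* if all these sets are nonempty. A node *satisfies $t$ under $\tau$* if it has a *witness*. A witness chooses, for every outgoing edge, one of the types that $\tau$ gives to its target, so that for all $a$ and $s$ the number of $a$-edges with choice $s$ lies in $\mathsf{arity}_S(t,a,s)$. The typing $\tau$ is *valid* for $S$ if every node $v$ satisfies every $t\in\tau(v)$ under $\tau$.

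Valid typings are closed under union, so each graph has a greatest one, denoted $\tau_S$. This is the standard semantics of ShEx [2, 16, 17], and it is how we read the recursive definition in [10]. We have
$$t\in\tau_S(v)\iff v\text{ satisfies }t\text{ under }\tau_S,\tag{1}$$
and $S\sqsubseteq S'$ implies $\tau_S\subseteq\tau_{S'}$. The typing $\tau_S$ can be computed in time polynomial in the graph and $S$ [16, 17].

A *typed graph* $G$ is a graph together with $\Gamma$ and a proper *declared* typing $\tau_G$. Its size $|G|$ includes $|\Gamma|$. We say that $S$ *fits* $G$ if $\tau_S=\tau_G$. The language $L(S)$ consists of the typed graphs that $S$ fits, and $G$ is *realizable* if some $S$ fits it.

## 3 Learning framework

A *learner* is a deterministic algorithm that maps a typed graph to a shape graph over the same types. Its guarantees, including its running time, are required on realizable inputs only.

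**Definition 3.1** ([10]). A learner is *sound* if its output fits every realizable input. It is *complete* if every $S$ has a *characteristic graph* $G\in L(S)$ such that, for all $G'\in L(S)$, the output on the disjoint union $G\uplus G'$ has language $L(S)$.

If we asked only that $\tau_G$ be valid for the output, the shape graph with $\ast$ everywhere would always do. Our main lower bounds hold as soon as we ask for slightly more.

**Definition 3.2.** Let $0<\rho\le1$ be rational. A shape graph $S$ *$\rho$-fits* $G$ if $\tau_G$ is valid for $S$ and $\tau_S(v)=\tau_G(v)$ for at least $\rho|N_G|$ nodes $v$. A learner is *$\rho$-sound* if its output $\rho$-fits every realizable input.

Soundness is the case $\rho=1$.

## 4 Fragments and tests

We first look at the arities from one type, along one label, towards a block of $b$ types.

**Example 4.1.** Take the block $(\mathsf{Author},\mathsf{Editor})$. An edge to a node with both types forces the pair of arities to include $(\mathtt 1,\mathtt 0)$ or $(\mathtt 0,\mathtt 1)$, without saying which. An edge to a mere author distinguishes these two options. The block thus hides one bit. We shall see that a large block hides almost $\log 5$ bits per type.

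A *fragment* $f$ maps $[b]$ to basic intervals. It is determined by its sets of mandatory, allowed, and repeatable positions:
$$P(f)=\{j:0\notin f(j)\},\qquad Q(f)=\{j:1\in f(j)\},\qquad R(f)=\{j:2\in f(j)\}.$$
Every triple with $P\cup R\subseteq Q$ arises in this way. Pointwise inclusion $f\sqsubseteq f'$ means $P(f)\supseteq P(f')$, $Q(f)\subseteq Q(f')$, and $R(f)\subseteq R(f')$.

A *test* is a finite multiset of nonempty subsets of $[b]$. The fragment $f$ *accepts* it if one can pick an element from each member so that the number of times $j$ is picked lies in $f(j)$, for every $j$. Acceptance is preserved when $f$ grows in the order $\sqsubseteq$.

Let $p\ge1$, $r\ge0$, and $q=p+r<b$. The *code* $\mathcal K$ consists of the fragments with $|P|=p$, $|Q|=q$, and $|R|=r$, called *codewords*. Its *common tests* are:

- (T1) $p$ copies of $[b]$, called the *neutral* test;
- (T2) for each $A\subseteq[b]$ of size $b-q+1$, the set $A$ together with $q-1$ copies of $[b]$;
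- (T3) for each $A\subseteq[b]$ of size $b-r+1$, $b+1$ copies of $A$ together with $p$ copies of $[b]$.

For a codeword $c$, the test $\mathsf{lo}(c)$ contains $\{j\}$ for each $j\in P(c)$. The test $\mathsf{hi}(c)$ contains $\{j\}$ once for each $j\in Q(c)\setminus R(c)$ and twice for each $j\in R(c)$. None of the tests above contains a set more than $2b+1$ times.

**Proposition 4.2.**

1. Every codeword accepts all common tests.
2. If a fragment $f$ accepts all common tests, then $c\sqsubseteq f$ for some codeword $c$.
3. A codeword $c'$ accepts $\mathsf{lo}(c)$ iff $P(c')=P(c)$. It accepts $\mathsf{hi}(c)$ iff $Q(c')=Q(c)$ and $R(c')=R(c)$. In particular, distinct codewords are incomparable.

*Proof.* (1) For (T1), pick each element of $P$ once. In (T2) the set $A$ meets $Q$, so we can pick each element of $Q$ once. In (T3) the set $A$ contains some $j\in R$. Pick $j$ from every copy of $A$, and the elements of $P$ from the remaining members.

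(2) Test (T1) gives $|P(f)|\le p$. By (T2), $Q(f)$ meets every set of size $b-q+1$, so $|Q(f)|\ge q$. In (T3) some element of $A$ is picked twice. Hence $R(f)$ meets every set of size $b-r+1$, and $|R(f)|\ge r$.

Choose $R\subseteq R(f)$ of size $r$. Since $|P(f)\cup R|\le q$, there is a set $Q$ of size $q$ with $P(f)\cup R\subseteq Q\subseteq Q(f)$. Finally, choose $P$ of size $p$ with $P(f)\subseteq P\subseteq Q$. The triple $(P,Q,R)$ is the required codeword.

(3) Acceptance of $\mathsf{lo}(c)$ implies $P(c')\subseteq P(c)$. Acceptance of $\mathsf{hi}(c)$ implies $Q(c)\subseteq Q(c')$ and $R(c)\subseteq R(c')$. These inclusions are equalities because the cardinalities agree. Conversely, when the sets are equal, every position is picked an admissible number of times. ∎

We use two kinds of codes. The *binary code* has $b=2$, $p=1$, $r=0$, and is the code of Example 4.1. A *large code* has $b=5h$ and $p=r=2h$. It contains every fragment that uses each basic interval exactly $h$ times. The number of these is the largest of at most $(b+1)^4$ multinomial coefficients that sum to $5^b$. Thus $5^b/(b+1)^4\le|\mathcal K|\le5^b$, and
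$$\frac{\log|\mathcal K|}{b}\longrightarrow\log5\qquad(h\to\infty).\tag{2}$$

## 5 Circuits in typed graphs

Fix $\rho$ and a code $\mathcal K$ with block size $b$. Put $w=\lfloor\log|\mathcal K|\rfloor\ge1$ and fix a surjection $\mathsf{bits}:\mathcal K\to\{0,1\}^w$.

**Types.** For $\ell\ge1$, the set $\Gamma$ consists of

- the *working types* $W=[\ell]\times[b]$, divided into *blocks* $\{i\}\times[b]$;
- a *gate type* $g$ and a *default type* $u$;
- the *keys* $o,\beta_1,\dots,\beta_\ell,\nu_1,\dots,\nu_b,\gamma,\delta$, in this order.

Hence $|\Gamma|=(b+1)\ell+b+5$. Keys let us control the types of a node using a single edge label.

**Candidate shape graphs.** A *slot* is a triple $\xi=(t,a,i)\in W\times\Sigma\times[\ell]$. The fragment of a shape graph $S$ in this slot is $j\mapsto\mathsf{arity}_S(t,a,(i,j))$. An *assignment* $x$ gives a codeword $x_\xi$ to each of the $b\ell^2|\Sigma|$ slots.

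The shape graph $S_x$ has the fragment $x_\xi$ in every slot $\xi$. Each key other than $o$ has arity $\mathtt 1$, along $a_0$, towards the preceding key. The type $u$ has arity $\ast$ towards $W$ along every label. The table gives the arities of the non-key types along $a_0$. All arities not mentioned are $\mathtt 0$.

| source | $o$ | $\beta_{i'}$ | $\nu_{j'}$ | $\gamma$ | $\delta$ | $s\in W$ | $g$ | $u$ |
|---|---|---|---|---|---|---|---|---|
| $(i,j)$ | 1 | 1 if $i'=i$ | ? if $j'\ne j$ | 0 | ? | given by $x$ | ? | 0 |
| $g$ | 1 | 0 | 0 | 1 | ? | $\ast$ | $\ast$ | ? |
| $u$ | 1 | ? | ? | ? | 1 | $\ast$ | $\ast$ | $\ast$ |

Circuits are built from binary AND, binary OR, and NOT gates. For a circuit $C$ with $wb\ell^2|\Sigma|$ inputs, $C(x)$ denotes its value on the concatenation of the strings $\mathsf{bits}(x_\xi)$. Every input of $C$ arises from some $x$.

**Theorem 5.1.** Given $\ell$ and such a circuit $C$, one can construct in polynomial time a typed graph $G$ over $\Gamma$, with at most $b$ types per node, that has the following properties.

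1. $S_x$ fits $G$ iff $C(x)=1$.
2. If $S$ $\rho$-fits $G$, then $S_x\sqsubseteq S$ for some $x$ with $C(x)=1$.

In particular, the $\sqsubseteq$-minimal shape graphs that fit $G$ are exactly the $S_x$ with $C(x)=1$.

We describe the construction and then prove the theorem in three claims.

**A monotone circuit.** We first build a circuit $D$ of AND and OR gates, without constants. For every slot $\xi$ and codeword $c$ it has two distinct inputs. Their values on $x$ are the truth values of "$x_\xi$ accepts $\mathsf{lo}(c)$" and "$x_\xi$ accepts $\mathsf{hi}(c)$".

By Proposition 4.2, the conjunction of these two inputs says that $x_\xi=c$. Every input bit of $C$, and also its negation, is a nonempty disjunction of such conjunctions. Computing each gate of $C$ together with its negation by De Morgan's laws, we obtain $D$ with
$$D(x)=1\iff C(x)=0.$$
We bypass any gate whose two arguments coincide. The output of $D$ is still a gate, which we call $\mathit{out}$.

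**The typed graph.** For each key there is one *key node*, declared with that key alone. Each key node except that of $o$ has an $a_0$-edge to the node of the preceding key. Any other node *carries* a key if it has an $a_0$-edge to the node of that key.

There are $2b+1$ copies of each of the following nodes, where $i\in[\ell]$ and $\emptyset\ne A\subseteq[b]$. A node *applies* a test $\theta$ at $(a,i)$ if, for each member $A$ of $\theta$, it has an $a$-edge to a copy of $v_{i,A}$. Repeated members use distinct copies.

| node | keys carried | other edges | declared types |
|---|---|---|---|
| $v_{i,A}$ | $o$, $\beta_i$, and $\nu_j$ for $j\notin A$ | the neutral test at every $(a,i')$ | $\{i\}\times A$ |
| $v_g$ | $o,\gamma$ | none | $\{g\}$ |
| $v_u$ | $o,\delta$ | none | $\{u\}$ |

The copies of $v_{i,\{j\}}$, $v_g$, and $v_u$ are the *pure* nodes of their respective types.

For $t\in\{g,u\}$ we add a node $h_t$ that exhibits the upper bounds of $t$. For every $(a,s)$ it has $\min(2,\max\mathsf{arity}_{S_x}(t,a,s))$ edges labeled $a$, leading to the key node of $s$ or to pure nodes of type $s$. This does not depend on $x$. We declare $h_g$ with $\{g,u\}$ and $h_u$ with $\{u\}$.

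Take a slot $\xi=(t,a,i')$ with $t=(i,j)$, a test $\theta$, and a node $y$. A *tester for $(\xi,\theta,y)$* is a node that

- carries $o$, $\beta_i$, $\delta$, and all $\nu_{j'}$ with $j'\ne j$;
- has an $a_0$-edge to $y$;
- applies $\theta$ at $(a,i')$ and the neutral test at every other pair in $\Sigma\times[\ell]$.

The remaining nodes of $G$ are of three kinds.

- *Checkers.* For each slot $\xi=(t,a,i')$ and common test $\theta$ there is a tester for $(\xi,\theta,v_g)$, declared with $\{t,u\}$.
- *Probes.* For each input "$x_\xi$ accepts $\theta$" of $D$, where $\xi=(t,a,i')$, there is a tester for $(\xi,\theta,\mathit{out})$, declared with $\{u\}$. Its *spare type* is $t$.
- *Gates.* Each gate of $D$ is a node that carries $o,\gamma,\delta$ and has $a_0$-edges to its two arguments. An AND gate also has an $a_0$-edge to $v_u$. Gates are declared with $\{u\}$, and their *spare type* is $g$.

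Let $n_0$ be the number of nodes so far. Finally, we add $\lceil n_0/\rho\rceil$ *twins* of $\mathit{out}$, which are further gates with the same outgoing edges as $\mathit{out}$. The construction takes polynomial time because $b$ and $\rho$ are fixed. Let $\tau^+$ be $\tau_G$ extended with all spare types.

**Claim 5.1.1.** For every $x$, the typing $\tau_G$ is valid for $S_x$, and $\tau_{S_x}\subseteq\tau^+$.

*Proof.* A key type permits at most one outgoing edge, while every other type requires at least two. Key nodes have at most one outgoing edge, while all other nodes have at least two. So key nodes have only key types, and other nodes have none. By induction along the path of key nodes, each has exactly its own key.

It follows that the keys carried by a node restrict its types:

- $(i,j)$ requires $\beta_i$ and forbids $\nu_j$ and $\gamma$;
- $g$ requires $\gamma$ and forbids every $\beta_i$;
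- $u$ requires $\delta$.

The node $h_g$ carries $o,\gamma,\delta$, and $h_u$ carries all keys. Applying the three restrictions to each kind of node gives $\tau_{S_x}\subseteq\tau^+$.

For validity, note that every non-key node carries a set of keys permitted by each of its declared types. Working types are declared only on the nodes $v_{i,A}$ and on checkers. These nodes apply only common tests, which all codewords accept, and they have at most one edge to $v_g$. The type $g$ is declared only on $v_g$ and $h_g$, which satisfy it by construction. For the type $u$, each edge to a non-key node may choose any declared type of its target, because edges with labels other than $a_0$ lead only to nodes $v_{i,A}$. ∎

**Claim 5.1.2.** If $C(x)=1$, then $\tau_{S_x}=\tau_G$. If $C(x)=0$, then $\tau_{S_x}$ gives the type $g$ to every twin.

*Proof.* Consider any typing $\tau$ with $\tau_G\subseteq\tau\subseteq\tau^+$. Call a probe or gate *live* if $\tau$ gives it its spare type. Two rules hold for $S_x$ under $\tau$.

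(a) *A probe for $(\xi,\theta,\mathit{out})$ satisfies its spare type iff $x_\xi$ accepts $\theta$ and $\mathit{out}$ is live.* Indeed, its keys and neutral tests are always accepted, and different slots concern disjoint sets of edges. Its edge to $\mathit{out}$ may choose $g$ but not $u$.

(b) *An OR gate satisfies $g$ iff at least one argument is live, and an AND gate iff both are.* Indeed, $g$ permits any number of edges that choose types in $W\cup\{g\}$, and at most one edge that chooses $u$. At an AND gate, the edge to $v_u$ uses up this allowance.

Suppose $C(x)=0$, so that $D(x)=1$. Make live exactly the probes and gates whose value on $x$ is $1$. These include $\mathit{out}$ and its twins. By (a), (b), and Claim 5.1.1, this typing is valid, so it is contained in $\tau_{S_x}$.

Suppose $C(x)=1$ and take $\tau=\tau_{S_x}$. By (a), every live probe has value $1$ on $x$. By (b) and induction over $D$, so does every live gate. Since $D(x)=0$, the gate $\mathit{out}$ is not live. Applying (a) again shows that no probe is live, and then (b) shows that no gate is live. Hence $\tau_{S_x}=\tau_G$. ∎

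The last claim shows that a learner gains nothing by leaving the family $S_x$.

**Claim 5.1.3.** If $\tau_G$ is valid for $S$, then $S_x\sqsubseteq S$ for some assignment $x$.

*Proof.* Consider a slot $\xi=(t,a,i')$ and its checker for a common test $\theta$. The edges that apply $\theta$ can choose only types in block $i'$, and no other $a$-edge of the checker can choose such a type. A witness for $t$ therefore shows that the fragment of $S$ in $\xi$ accepts $\theta$. By Proposition 4.2, this fragment includes a codeword, which we take as $x_\xi$.

Now let $(t,a,s)$ be a triple outside the slots, and let $I$ be its arity in $S_x$. We give two nodes declared with $t$. Every witness under $\tau_G$ chooses $s$ on exactly $\min I$ of the $a$-edges of the first node, and on exactly $\min(2,\max I)$ of the $a$-edges of the second. This implies $I\subseteq\mathsf{arity}_S(t,a,s)$.

- If $t$ is a key, use its key node twice.
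- If $t\in\{g,u\}$, use $v_t$ and $h_t$.
- If $t=(i,j)$ and $s\notin W$, use $v_{i,[b]}$ and any checker declared with $t$.

In each case the counts are forced, because every successor declared with $s$ has no other declared type. ∎

*Proof of Theorem 5.1.* Claim 5.1.2 gives the first property. If $S$ $\rho$-fits $G$, take $x$ from Claim 5.1.3. If $C(x)$ were $0$, then $\tau_S\supseteq\tau_{S_x}$ would give an undeclared type to every twin. The fraction of correctly typed nodes would then be at most $n_0/(n_0+n_0/\rho)<\rho$, a contradiction. The description of the minimal shape graphs follows because the $S_x$ are pairwise incomparable. ∎

## 6 Complexity of inference

We begin with the upper bound. Returning an arbitrary fitting shape graph is sound, but completeness requires a preference for smaller languages.

**Proposition 6.1.** There is a sound and complete learner that runs in polynomial time apart from satisfiability tests, which it makes on polynomial-size circuits with $\lceil m\log5\rceil$ inputs. In particular, it can be run in time $5^m\,\mathrm{poly}(|G|)$.

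*Proof.* Fix an enumeration $H_1,H_2,\dots$ that contains every untyped graph over $\Sigma$ up to isomorphism, with $H_j$ computable in time polynomial in $j$. On input $G$, the *score* of $S$ is the number of $j\le|N_G|$ such that $\tau_S$ is proper on $H_j$. The learner numbers the shape graphs in base $5$ and returns the fitting one with the lexicographically least pair (score, number).

The property "this shape graph fits $G$ and its pair is at most a given pair" is decidable in polynomial time. It is therefore expressed by a polynomial-time constructible circuit whose input is the binary number of the shape graph. Binary search finds the least pair. Soundness is immediate.

For completeness, fix $S$. Its language contains a nonempty graph. Indeed, take $\Gamma$ as the set of nodes, with an edge $(t,a,s)$ whenever $0\notin\mathsf{arity}_S(t,a,s)$. The identity typing is valid, so $\tau_S$ is proper. Note also that a shape graph fits a disjoint union iff it fits both parts.

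For each $S'$ with $L(S)\not\subseteq L(S')$, put a member of $L(S)\setminus L(S')$ into the characteristic graph. This excludes $S'$.

If $L(S)\subsetneq L(S')$, then every graph properly typed by $S$ receives the same typing from $S'$, and some $H_j$ is properly typed by $S'$ only. Thus $S'$ has a larger score than $S$ on every input with at least $j$ nodes. There are finitely many such $S'$, so adding enough copies of a nonempty member of $L(S)$ excludes them all. Only shape graphs with language $L(S)$ remain. ∎

Let $\sigma\in[0,1]$ be the infimum of the numbers $c$ such that satisfiability of circuits $C$ with $N$ inputs is decidable in time $2^{cN}\,\mathrm{poly}(|C|)$.

We use a theorem of Abrahamson, Downey, and Fellows [1] (see [5, Chapter 3]): $\mathsf{FPT}=\mathsf{W[P]}$ iff circuit satisfiability is decidable in time $2^{o(N)}\,\mathrm{poly}(|C|)$. In that statement and the next theorem, $o(N)$ is *effective*. It stands for $N/\iota(N)$ with $\iota$ computable, nondecreasing, and unbounded. By slowing its growth we may assume that $\iota(N)$ is computable in time polynomial in $N$.

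**Theorem 6.2.** Fix a nonempty alphabet $\Sigma$ and a rational $0<\rho\le1$, and let $\Gamma$ be part of the input. Each statement below holds both for $\rho$-sound learners and for sound and complete learners.

1. A polynomial-time learner exists iff $\mathsf P=\mathsf{NP}$.
2. A learner running in time $2^{o(m)}\,\mathrm{poly}(|G|)$ exists iff $\mathsf{FPT}=\mathsf{W[P]}$.
3. The infimum of the numbers $c$ for which a learner runs in time $5^{cm}\,\mathrm{poly}(|G|)$ is $\sigma$.

Statements 1 and 2 remain true for $\rho$-sound learners restricted to inputs with at most two types per node.

*Proof.* Proposition 6.1 gives all upper bounds. For the lower bounds it suffices to consider a $\rho$-sound learner.

Given a circuit $C$ with $N$ inputs, choose the least $\ell$ with $wb\ell^2|\Sigma|\ge N$, add unused inputs, and build the graph $G$ of Theorem 5.1. Then
$$m=\frac{(b+1)^2}{wb}\,N+O(\sqrt N).\tag{3}$$
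Run the learner on $G$ up to its time bound, and accept iff it returns a shape graph that $\rho$-fits $G$. If $C$ is satisfiable, then $G$ is realizable and we accept. If $C$ is unsatisfiable, then no shape graph $\rho$-fits $G$ and we reject.

With the binary code, nodes have at most two types and $m=\frac92N+O(\sqrt N)$. This proves statements 1 and 2.

For statement 3, suppose the learner runs in time $5^{cm}\,\mathrm{poly}(|G|)$, where we may assume that $c$ is rational. For every large code, (3) gives
$$\sigma\le c\cdot\frac{(b+1)^2\log5}{wb}.$$
By (2), the fraction tends to $1$. Hence $\sigma\le c$. ∎

Williams [18] proves that $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ if, for some superpolynomial function $s$ and every $k$, satisfiability of circuits with $N$ inputs and $N^k$ gates is decidable in time $2^N\mathrm{poly}(N^k)/s(N)$. This gives the following consequence.

**Corollary 6.3.** If, for some $\varepsilon>0$, a sound learner over one edge label runs in time $(5-\varepsilon)^{|\Gamma|^2}\,\mathrm{poly}(|G|)$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.

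The case of one type per node is easy, as noted in [10]. Suppose that every node has one declared type and every type is used. All witnesses are then forced, so taking the smallest basic intervals that contain the observed counts gives the least shape graph $S_0$ for which $\tau_G$ is valid. If any $S$ fits $G$, then $\tau_G\subseteq\tau_{S_0}\subseteq\tau_S=\tau_G$. Our hard graphs also use every type, so for such graphs hardness begins exactly at two types per node.

## 7 Acyclic graphs

The construction of Section 5 relies on cycles. On an acyclic graph, (1) has a unique solution, by induction on the height of nodes. The results of this section therefore do not depend on the choice of fixpoint semantics.

**Test trees.** We keep the types of Section 5, but a *slot* is now a pair $(a,i)\in\Sigma\times[\ell]$. For a tuple $y$ of arbitrary fragments, one per slot, define a nonrecursive shape graph $F_y$ as follows.

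- Keys are defined as before.
- Along $a_0$, the type $(i,j)$ has arity $\mathtt 1$ towards $o$ and $\beta_i$, and $\mathtt ?$ towards each $\nu_{j'}$ with $j'\ne j$.
- Along $a_0$, both $g$ and $u$ have arity $\mathtt 1$ towards $o$ and $\delta$.
- The type $g$ has the fragment $y_{a,i}$ along $a$ towards block $i$. The type $u$ has $\ast$ towards $W$ along every label.

All other arities are $\mathtt 0$.

For a tuple $\theta$ of tests, one per slot, the tree $T_\theta$ has a root that carries $o$ and $\delta$. For each member $A$ of $\theta_{a,i}$, the root has a fresh $a$-child that carries $o$, $\beta_i$, and all $\nu_j$ with $j\notin A$. Every carried key uses a fresh copy of its path of key nodes.

The argument of Claim 5.1.1 determines the typing of $T_\theta$ by $F_y$. Key nodes have their own keys, and the child for $A$ has the types $\{i\}\times A$. The root has the types $\{g,u\}$ if $y$ *accepts* $\theta$, meaning that it does so in every slot, and $\{u\}$ otherwise. We always declare the non-root nodes in this way.

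**Proposition 7.1.** Fix a code. From a list $\Theta$ of tuples of tests one can construct in polynomial time a typed forest, with at most $b$ types per node, that is realizable iff some tuple of codewords accepts no member of $\Theta$.

*Proof.* For each slot and common test, include the tree with that test in that slot and neutral tests elsewhere, and declare its root with $\{g,u\}$. For each $\theta\in\Theta$, include $T_\theta$ and declare its root with $\{u\}$. If a tuple $x$ of codewords accepts no member of $\Theta$, then $F_x$ fits this forest.

Conversely, let $S$ fit it. By the trees of the first kind and Proposition 4.2, the fragments of $g$ in $S$ include a tuple $x$ of codewords. The same trees show that the remaining arities of $g$ permit a node to have just the two key edges of a root. If $x$ accepted some $\theta\in\Theta$, the root of $T_\theta$ would satisfy $g$ under $\tau_S$, contradicting (1). ∎

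**Theorem 7.2.** Fix a nonempty alphabet $\Sigma$.

1. There is a learner that is sound on acyclic graphs and runs in time $5^{|\Gamma||\Sigma|}\,\mathrm{poly}(|G|)$.
2. If a polynomial-time learner is sound on forests with at most two types per node, then $\mathsf P=\mathsf{NP}$.
3. Suppose that a learner sound on forests runs in time $5^{c|\Gamma||\Sigma|}\,\mathrm{poly}(|G|)$. Then for all $c'>c$ and all $d$, satisfiability of CNF formulas with $N$ variables and at most $N^d$ clauses of arbitrary width is decidable in time $O(2^{c'N})$.

*Proof.* (1) By uniqueness in (1), $S$ fits an acyclic $G$ iff, for every $t$, the nodes that satisfy $t$ under $\tau_G$ are exactly those declared with $t$. This condition involves only the $|\Gamma||\Sigma|$ arities of $t$. We enumerate them separately for each type.

(2) As in Theorem 6.2, a learner run with a clock decides realizability. Given a CNF formula without tautological clauses, use the binary code with one slot per variable. For each clause, put into $\Theta$ the tuple that has the $\mathsf{lo}$ test of the falsifying codeword in the slot of each of its variables, and neutral tests elsewhere. Then apply Proposition 7.1.

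(3) Put $k=\lfloor N^{1/3}\rfloor$ and $n=\lceil\sqrt N\rceil$. We first apply Schuler's width reduction [15]. While some clause has more than $k$ literals, branch: either shorten it to its first $k$ literals, or make those literals false. A branch has at most $N^d$ steps of the first kind and $N/k$ of the second. This leaves $2^{o(N)}$ formulas of width at most $k$, and we treat each separately.

Fix a large code. A root can apply only one of $\mathsf{lo}$ and $\mathsf{hi}$ in a slot, so we recover the missing information with an erasure code. Let $\mathcal P$ be the set of $p$-element subsets of $[b]$. By symmetry, each member of $\mathcal P$ is the mandatory set of exactly $Z=|\mathcal K|/|\mathcal P|$ codewords. A greedy search, in time $2^{O(n)}$, finds a set $\mathcal D\subseteq\mathcal P^n$ whose members pairwise differ in more than $k$ positions, with
$$|\mathcal D|\ge|\mathcal P|^n/(n|\mathcal P|)^k.$$

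Arrange the slots in groups of $n$, leaving any surplus slots unused. A choice of codewords for a group is *legal* if its vector of mandatory sets lies in $\mathcal D$. A legal group stores $\lfloor\log|\mathcal D|\rfloor$ variables in this vector, through a fixed surjection. It also stores $\lfloor\log Z\rfloor$ variables *locally* in each slot, through a map on $\mathcal K$ that is surjective on the codewords with any given mandatory set. All values of the stored variables are then attainable.

A group stores at least $n(\log|\mathcal K|-1)-O(k\log n)$ variables. Hence all $N$ variables can be stored with
$$|\Gamma||\Sigma|\le(1+o(1))\,\frac{(b+1)N}{\log|\mathcal K|-1}.\tag{4}$$

The list $\Theta$ contains two kinds of tuples, with neutral tests in all unspecified slots.

- For each group and each vector in $\mathcal P^n\setminus\mathcal D$, it contains the tuple with the corresponding $\mathsf{lo}$ tests in that group. These tuples exclude exactly the illegal choices.
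- For each clause, consider the at most $k$ groups that store its variables, and the set $J$ of at most $k$ slots that store one of them locally. For every legal choice $x'$ on these groups that falsifies the clause, $\Theta$ contains the tuple with $\mathsf{hi}(x'_\xi)$ for $\xi\in J$ and $\mathsf{lo}(x'_\xi)$ in the other slots of these groups.

Suppose a legal $x$ accepts a tuple of the second kind. In each relevant group, the vectors of mandatory sets of $x$ and $x'$ agree outside $J$. They are therefore equal, by the choice of $\mathcal D$. The $\mathsf{hi}$ tests then give $x_\xi=x'_\xi$ for $\xi\in J$, so $x$ falsifies the clause. Conversely, a legal $x$ that falsifies a clause accepts the tuple built from its own restriction.

By Proposition 7.1, the forest is realizable iff the formula is satisfiable. It is built in time $2^{O(kn)}=2^{o(N)}$. By (2) and (4), a sufficiently large code makes the total running time $O(2^{c'N})$. ∎

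**Prediction.** One might try to avoid these bounds by adding auxiliary types or by using a richer schema language. For predicting types, no efficiently evaluable representation helps, under a cryptographic assumption.

A *weak root predictor* receives independent trees from an unknown distribution, properly typed by an unknown shape graph. It then receives a fresh tree from the same distribution, together with the types of all non-root nodes. It must guess whether the root has a specified type, with an inverse polynomial advantage over $1/2$. Polynomials are in $|\Gamma|$ and the maximum size of the trees.

**Theorem 7.3.** A polynomial-time weak root predictor, even for nonrecursive shape graphs over one label, yields probabilistic polynomial-time algorithms for inverting RSA and for factoring Blum integers.

*Proof.* Kearns and Valiant [12] derive these conclusions from any polynomial-time weak learner for deterministic automata on binary words of a given length, under arbitrary distributions and with arbitrary efficiently evaluable hypotheses. We translate automata with states $[n]$ and initial state $1$, and words of length $L\ge1$.

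Take the layered directed graph with vertices $(i,s)$, for $0\le i\le L$ and $s\in[n]$, and a sink. For all $i\ge1$, states $s,s'$, and letters $z\in\{0,1\}$, it has an arc labeled $z$ from $(i-1,s)$ to $(i,s')$. It also has an arc from each $(L,s)$ to the sink. An automaton selects the set $H$ of arcs that correspond to its transitions and accepting states. A word selects the set $H'$ of arcs labeled with its letter at that layer, together with all arcs into the sink. The word is accepted iff $H\cap H'$ contains a path from $(0,1)$ to the sink.

Use one block, with positions $e^+$ and $e^-$ for each arc $e$, and a position $\top$. The fragment $y$ has arity $\mathtt 1$ at $\top$, at $e^+$ for $e\in H$, and at $e^-$ for $e\notin H$. It has $\mathtt 0$ elsewhere. Put $B(\text{sink})=\{\top\}$, and $B(v)=\{e^+:e\text{ leaves }v\}$ for every other vertex. The test $\theta$ consists of $B((0,1))$ and, for each arc $e$ with head $v$, the set
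$$A_e=\begin{cases}\{e^+,e^-\}\cup B(v)&\text{if }e\in H',\\ \{e^+,e^-\}&\text{otherwise.}\end{cases}$$

Given a path $e_1,\dots,e_{L+1}$ as above, pick $e_1^+$ from $B((0,1))$, $e_{i+1}^+$ from $A_{e_i}$, and $\top$ from $A_{e_{L+1}}$. From every other $A_e$, pick whichever of $e^+,e^-$ is mandatory. This shows that $y$ accepts $\theta$.

Conversely, suppose $y$ accepts $\theta$. The element picked from $B((0,1))$ is $e_1^+$ for some $e_1\in H$. Neither $e_1^+$ nor $e_1^-$ can then be picked from $A_{e_1}$. So $e_1\in H'$, and the element picked from $A_{e_1}$ lies in $B(v)$ for the head $v$ of $e_1$. Repeating this argument traces a path in $H\cap H'$ that ends at the sink.

Thus $F_y$ gives the root of $T_\theta$ the type $g$ iff the automaton accepts the word. The tree has polynomial size, and both the tree and its non-root types depend on the word alone. Labeled words can therefore be converted into typed trees without knowing the automaton, and a root predictor predicts acceptance. ∎

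## 8 Related work

The problem and its framework come from Groz et al. [10], who build on Gold [6]. A later paper by the same authors [11] identifies limitations of sound and complete inference of shape graphs and proposes algorithms for practical cases. Staworko and Wieczorek [17] study containment of shape graphs. They observe that requiring a type to fail can simulate disjunction, an idea that also underlies our introductory example. Gortworst et al. [9] prove that fitting a shape expression in a fragment of SHACL to positive and negative nodes is ExpTime-complete. In their setting the recursive catalogue is given and a new expression is sought, whereas here all types are visible and their recursive definitions are sought. We know of no earlier determination of the exponent of shape graph inference.

Hardness of consistency problems goes back to Gold [6], whose automata have hidden states. A typed graph hides only the witnesses, and our results show that this suffices for hardness.

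Several of our ingredients are standard. The monotone simulation of a circuit is due to Goldschlager [8], and circuit gadgets for greatest fixpoints are familiar from the P-completeness of bisimilarity [3]. Grouping variables to reach the optimal base of an exponential follows Lokshtanov, Marx, and Saurabh [13]. The greedy code in Theorem 7.2 is Gilbert's [7]. Theorem 7.3 is a prediction-preserving reduction in the sense of Pitt and Warmuth [14], and it adapts the folklore reduction from reachability to matching. Our contribution is to make a fully declared typing verify an arbitrary circuit on the schema, without revealing its input and with almost no loss in the number of bits.

Lower bounds of this kind have usually been based on the Exponential Time Hypothesis or its strong form. Recent preprints announce subexponential algorithms for 3-SAT; see [4]. None of our results assumes either hypothesis. To our knowledge, those algorithms give no $(2-\varepsilon)^N$ bound for circuits or CNF formulas of arbitrary polynomial size. Theorem 6.2 holds whatever the value of $\sigma$ turns out to be.

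## 9 Conclusions and future work

When the types are part of the input, sound inference of shape graphs has the complexity of circuit satisfiability, down to the constant in the exponent. Neither dropping completeness nor tolerating extra types on a fixed fraction of the nodes changes this, as long as the declared typing remains valid. On acyclic graphs the exponent becomes linear in $|\Gamma|$, but sound inference remains NP-hard.

We do not claim that our hard graphs are characteristic, so the lower bounds leave room for efficient learners that fit exactly only on sufficiently informative inputs. Two quantitative questions also remain open. One is the optimal base for a fixed bound on the number of types per node, since our construction approaches $5$ only as this bound grows. The other is whether acyclic inference is likewise equivalent to satisfiability for a natural class of circuits.
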